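# Deconfounded Federated Learning via Sharpness Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), running Sharpness Aware Minimization (SAM) on each client is observed to reduce the effect of distribution shift and the deviation of performance across clients. Existing guarantees for this algorithm, `FedSAM`, do not explain why. We identify the objective that `FedSAM` optimizes for smooth, possibly non-convex models under the squared loss, when clients differ by high-dimensional feature shifts. The perturbation adds an exact $\ell_1$ penalty on the mean residual of each client, whereas the local steps of `FedAvg` discount that residual.

As a consequence, `FedSAM` removes hidden confounding. For linear models it converges to the causal predictor if and only if its radius reaches an explicit threshold, up to an error that vanishes as the dimension, batch size and number of sampled clients grow. No method that depends only on the pooled data, including centralized SAM, can do this in general. For isotropic shifts, smaller radii trace the whole Pareto frontier between average loss and deviation across clients. At large local learning rates, the parity of the number of local steps decides whether the causal predictor attracts or repels the global model.

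## 1 Introduction

FL trains one model on data that remain with many clients (McMahan et al., 2017). The client distributions differ, so a model with low average loss can serve some clients badly. Qu et al. (2022) and Caldarola et al. (2022) proposed to use SAM (Foret et al., 2021) as the local optimizer. Qu et al. report that the resulting algorithm, `FedSAM`, is less sensitive to heterogeneity than `FedAvg` and has a smaller deviation of accuracy across clients.

**Motivation.** The convergence analysis of Qu et al. shrinks the perturbation radius with the number of rounds. In that limit `FedSAM` has the same target as `FedAvg`, so the analysis cannot show that it learns a better predictor. Much later work treats the use of a separate perturbation on each client as a defect, and aims at flatness of the global loss instead. We ask what `FedSAM` learns at a fixed radius, and whether separate perturbations achieve something that a global one cannot.

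**Contributions.**

(1) We show that `FedSAM`, with mini-batches, local steps and partial participation, optimizes an explicit objective containing an $\ell_1$ penalty on the clients' mean residuals (Theorem 3.1). The model may be non-convex.

(2) We find the exact radius at which `FedSAM` recovers the causal predictor under hidden confounding (Theorem 3.2). Recovery is global for linear models and local for nonlinear ones. It is impossible from the pooled distribution (Theorem 3.3).

(3) For isotropic shifts, we prove that the radius traces the optimal trade-off between the mean and the deviation of the client losses. The limit of `FedAvg` with several local steps is strictly dominated in both (Theorem 3.4).

(4) For linear models with an odd number of local steps, recovery is possible at every stable learning rate. With an even number and a large learning rate, the causal predictor is repelling (Theorem 4.1).

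**Related work.** FedSMOO (Sun et al., 2023), FedLESAM (Fan et al., 2024), FedNSAM (Liu et al., 2026) and FedVSSAM (Xiao et al., 2026) pursue global flatness. Sun and Tao (2026) compare the objectives given by shared and separate perturbations. In centralized learning, Andriushchenko and Flammarion (2022) and Wen et al. (2022) study which minimizer of the training loss SAM selects. The predictor recovered here is generally not a minimizer of that loss.

Four earlier ideas enter our analysis. Compagnoni et al. (2023) and Luo et al. (2025) show that, for small steps, mini-batch SAM penalizes the expected gradient norm. This suggests the form of our objective in the small-step regime. Bartlett et al. (2023) describe the two-cycle of SAM along the sharpest direction, which underlies our parity result. Charles and Konečný (2021) show that local updates optimize a surrogate loss on quadratics. Our non-convex guarantee uses the Moreau envelope argument of Davis and Drusvyatskiy (2019).

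Using group means to remove confounding is classical (Wald, 1940; Angrist, 1991). Anchor regression (Rothenhäusler et al., 2021) penalizes their squared residuals, invariant risk minimization (Arjovsky et al., 2019) penalizes environment-wise gradients, and multiaccuracy (Kim et al., 2019) requires small mean residuals on subgroups. These methods impose invariance by design. The closest implicit result we know is that of Xu et al. (2024), where SGD across environments suppresses strongly varying spurious signals in matrix sensing. In our setting the confounding may be identical on all clients. To our knowledge, no earlier work proves causal recovery for `FedSAM`.

## 2 Preliminaries and Algorithms

### 2.1 `FedAvg` and `FedSAM` Algorithms

Clients $i$ are drawn from a finite or infinite population, and $\mathbb E_i$ denotes the average over it. Client $i$ has a distribution $\mathcal D_i$ of pairs $(x,y)$. The *pooled distribution* is $\mathbb E_i\mathcal D_i$. A model $\phi(w,x)$ with $w\in\mathbb R^d$ has residual $e(w)=\phi(w,x)-y$ and losses

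$$F_i(w)=\tfrac12\mathbb E_{\mathcal D_i}e(w)^2,\qquad F(w)=\mathbb E_iF_i(w).$$

In round $r$, the server samples $S$ clients independently. Each starts from $w_{i,0}=w^r$ and makes $K$ steps. Step $k$ draws a fresh batch $\xi_k$ of $B$ independent examples and sets

$$g_k=\nabla F_i(w_{i,k};\xi_k),\qquad w_{i,k+1}=w_{i,k}-\eta_l\nabla F_i\Big(w_{i,k}+\rho\frac{g_k}{\|g_k\|};\xi_k\Big),\tag{1}$$

with $0/0=0$. The server then sets

$$w^{r+1}=\Pi_{\mathcal W}\Big(w^r+\frac{\eta_g}{S}\sum_i(w_{i,K}-w^r)\Big),\qquad 0<\eta_g\le1.\tag{2}$$

Here $\mathcal W$ is a compact convex set containing $w^0$. Apart from this projection, (1)–(2) is `FedSAM`. The choice $\rho=0$ gives `FedAvg`.

### 2.2 Distribution Shift with Hidden Confounding

Each local loss splits into a variance and a squared mean residual:

$$F_i=V_i+\tfrac12c_i^2,\qquad V_i(w)=\tfrac12\mathrm{Var}_{\mathcal D_i}\,e(w),\qquad c_i(w)=\mathbb E_{\mathcal D_i}e(w).$$

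Let $\mu_i(w)=\nabla c_i(w)$ and $\Sigma_i(w)$ be the mean and covariance of $\nabla_w\phi(w,x)$ under $\mathcal D_i$. A model is *linear* if $\phi(w,x)=\langle w,x\rangle$, where $x$ may be any fixed feature representation. In that case $\mu_i$ is the client's feature mean.

We call $w^*\in\mathcal W$ *invariant* if

$$y=\phi(w^*,x)+\nu,\qquad \mathbb E_{\mathcal D_i}\nu=0\quad\text{for every }i.\tag{3}$$

The noise $\nu$ may be correlated with $x$. Suppose (3) is a structural equation, clients shift the features, and hidden variables affect both $x$ and $y$. Then $w^*$ is the causal predictor. Its loss is the same on all clients with the same noise variance, however large their shifts. The strength of the confounding is measured by

$$b=-\nabla F(w^*)=\mathbb E[\nu\,\nabla\phi(w^*,x)].$$

**Example 2.1.** Let $\mu,z$ be independent and uniform on $\{\pm1\}^d$. The vector $\mu$ identifies the client, and $z$ is drawn anew for each example. For a unit vector $v$, set $x=\mu+z$ and $y=\langle v,\mu-z\rangle$. Then $w^*=v$, $\nu=-2\langle v,z\rangle$ and $b=-2v$. Least squares on the pooled data returns $0$.

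## 3 Theoretical Analysis

Fix constants $A\ge1$ and $L\le A$, and a scale $\Lambda\ge1$ that should be thought of as large.

**Assumption 1** (Smoothness). For each $x$, the gradient of $\phi(\cdot,x)$ is $L$-Lipschitz on $\mathbb R^d$. The diameter of $\mathcal W$ is at most $A$.

**Assumption 2** (Pooled moments). For every $w\in\mathcal W$ and unit vector $v$, each of

$$e(w),\qquad \langle v,\nabla\phi(w,x)\rangle,\qquad \|\nabla\phi(w,x)\|/\sqrt\Lambda$$

has $L^p$ norm at most $Ap$ under the pooled distribution, for all $p\ge1$.

**Assumption 3** (High-dimensional shifts). For every client, $\lambda_i:=\|\mu_i(w^0)\|^2$ lies in $[\Lambda,A\Lambda]$, and $\Sigma_i(w)\preceq AI$ on $\mathcal W$.

Thus each local loss has one sharp direction, with curvature about $\lambda_i$. These directions vary across clients, so the global loss has bounded curvature. This occurs when clients shift many features by a constant amount each. Example 2.1 satisfies the assumptions with $\Lambda=d$ and an absolute constant $A$, when $\mathcal W$ is the ball of radius 2 about the origin. They remain valid, with changed constants and for large $d$, if we add to the linear model any network with bounded output and bounded first and second parameter derivatives.

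Define the normalized learning rate and radius by

$$\alpha_i=\eta_l\lambda_i,\qquad \theta_i=\rho\sqrt{\lambda_i},\qquad q_i=1-\alpha_i.$$

Throughout, $\alpha_i\le2$, which is the stability limit of the sharp direction, and $\theta_i\le\bar\theta$. Constants $C$ depend only on $A,K,\bar\theta$. In particular, they do not depend on $d,\Lambda,B,S$ or the number of clients.

### 3.1 Convergence Analysis of `FedSAM`

Consider the objective

$$J(w)=\mathbb E_i\Big[V_i(w)+\frac{\gamma_i}{2}c_i(w)^2+\kappa_i|c_i(w)|\Big]\tag{4}$$

in the following three regimes. Sums run over $k=0,\dots,K-1$, with $0^0=1$.

| Regime | Condition | $\gamma_i$ | $\kappa_i$ | $\tau$ |
|---|---|---|---|---|
| I. `FedAvg` | $\rho=0$ | $\frac1K\sum q_i^k$ | $0$ | $0$ |
| II. `FedSAM`, one step or small steps | any $K$ | $1$ | $\theta_i$ | $(K-1)\sup_i\alpha_i$ |
| III. `FedSAM`, large steps | $K$ odd, all $\alpha_i\ge1$ | $\frac1K\sum q_i^k$ | $\frac{\theta_i}K\sum\lvert q_i\rvert^k$ | $0$ |

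In all cases $0\le\gamma_i\le1$ and $0\le\kappa_i\le\theta_i$. Put

$$h=\eta_g\eta_lK,\qquad \omega=\Lambda^{-1/2}+B^{-1/2},\qquad \varepsilon=\omega+\tau+1/S.$$

**Theorem 3.1.** *Under Assumptions 1–3, there is $\ell=CL$ such that the following hold in each regime.*

*(a) Let $\hat w^r$ minimize $J(v)+(\frac\ell2+1)\|v-w^r\|^2$ over $v\in\mathcal W$. Let $J_{\mathcal W}$ equal $J$ on $\mathcal W$ and $+\infty$ elsewhere. Then*

$$\frac1R\sum_{r<R}\mathbb E\Big[\|w^r-\hat w^r\|^2+\mathrm{dist}^2\big(0,\partial J_{\mathcal W}(\hat w^r)\big)\Big]\le C\Big(\frac1{hR}+\varepsilon\Big).$$

*(b) Suppose $\hat w\in\mathcal W$ and $0<m\le1/h$ satisfy $J(w)-J(\hat w)\ge\frac{\ell+m}2\|w-\hat w\|^2$ on $\mathcal W$. Then*

$$\mathbb E\|w^R-\hat w\|^2\le A^2e^{-hmR}+C\varepsilon/m.\tag{5}$$

*In particular, for a linear model with $\mathbb E_i\Sigma_i\succeq mI$, (5) holds for the minimizer $\hat w$ of $J$ over $\mathcal W$.*

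The proof is in Appendix B. Below, "converges to $\hat w$" means that (5) holds. We always take $m\le1/h$, decreasing it if necessary.

**Remark.** The theorem does not assume that an invariant predictor exists. The pooled loss corresponds to $(\gamma_i,\kappa_i)=(1,0)$. Local steps lower $\gamma_i$, so `FedAvg` gives less weight to systematic errors on a client than pooled training does. The perturbation creates a kink at zero mean residual.

**Remark.** The kink makes mean residuals vanish exactly, also for non-convex models. Take $N$ equally weighted clients and an interior point where $J$ has a subgradient of norm at most 1. That subgradient equals $\mathbb E_i\nabla V_i+\mathbb E_i[a_i\mu_i]$, where $|a_i|\ge\kappa_i$ whenever $c_i\neq0$. If the matrix $(\langle\mu_i,\mu_j\rangle/N)_{ij}$ is at least $m'I$, then $\|\mathbb E_ia_i\mu_i\|^2\ge m'\mathbb E_ia_i^2$. Hence the fraction of clients with $c_i\ne0$ is at most $(1+\|\mathbb E_i\nabla V_i\|)^2/(m'\min_i\kappa_i^2)$.

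### 3.2 Causal Recovery by `FedSAM`

Let $w^*$ be invariant, and define

$$P(u)=\mathbb E_i\big[\kappa_i|\langle\mu_i(w^*),u\rangle|\big],\qquad D=\sup_{\|u\|\le1}\{\langle b,u\rangle-P(u)\}.$$

In Regimes II and III, $P=\rho P_1$, where $P_1$ does not depend on $\rho$. Therefore $D=0$ exactly when

$$\rho\ge\rho_c:=\sup_u\frac{\langle b,u\rangle}{P_1(u)}.$$

The threshold is finite whenever the client means span $\mathbb R^d$.

**Theorem 3.2.** *Let Assumptions 1–3 hold, in Regime II or III.*

*(a) Suppose the model is linear, $\mathbb E_i\Sigma_i\succeq mI$, and $\mathcal W$ contains the ball of radius $\varrho_0>0$ about $w^*$. From every $w^0\in\mathcal W$, `FedSAM` converges to a point $\hat w$ with*

$$\min\{D/(4A^2),\varrho_0\}\le\|\hat w-w^*\|\le2D/m.$$

*Thus $\hat w=w^*$ if and only if $\rho\ge\rho_c$.*

*(b) For a general model, suppose that for some $\sigma>0$,*

$$P(u)-\langle b,u\rangle\ge\sigma\|u\|\quad\text{for all }u,\tag{6}$$

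*and that $2\ell\|w-w^*\|\le\sigma$ on $\mathcal W$. Then `FedSAM` converges to $w^*$, with $m=\min\{\sigma/A,1/h\}$.*

**Remark.** The confounding need not be weak, and it need not vary across clients. A sampled client uses only $KB$ examples, and the batch size needed for a given accuracy does not grow with $d$.

Call a method *pooled* if the law of its output depends on the clients only through the pooled distribution. Examples are centralized SGD and centralized SAM, with any radius and batch size. Another is exact minimization of the global sharpness objective $\max_{\|\delta\|\le\rho}F(w+\delta)$.

**Theorem 3.3.** *Consider the two instances of Example 2.1 with $w^*=v$ and $w^*=-v$. Let $d\ge2K$, and let $\mathcal W$ be the ball of radius 2 about the origin.*

*(a) Every pooled method has mean squared error at least 1 on one of the two instances.*

*(b) On both instances, `FedAvg` converges to a point at distance at least 1 from $w^*$.*

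*(c) On both instances, `FedSAM` in Regime II or III with $\kappa_i\ge4$ satisfies $\mathbb E\|w^R-w^*\|^2\le C(e^{-hR}+\varepsilon)$.*

**Remark.** Separate perturbations use the information of which examples belong to the same client. Replacing them by an exact global perturbation discards this information, and more pooled data cannot restore it.

### 3.3 Deviation Across Clients

The invariant predictor equalizes the client losses but does not minimize their mean. We now describe the radii below $\rho_c$.

Consider a linear model satisfying (3), with $x=\mu_i+z$ and $d\ge2$. Let $\mu_i$ be uniform on the sphere of radius $\sqrt d$. Let $(z,\nu)$ be centered with the same law on all clients, with $\mathrm{Cov}(z)=\Sigma\succeq mI$ and $b\ne0$. Then $\gamma_i=\gamma$ and $\kappa_i=\kappa$ do not depend on $i$. The anchor regression path of Rothenhäusler et al. (2021) is

$$w_\Gamma=w^*+(\Sigma+\Gamma I)^{-1}b,\qquad \Gamma\in[0,\infty].$$

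Here $w_1$ is pooled least squares and $w_\infty=w^*$.

**Theorem 3.4.** *In this setting, let Assumptions 1–3 hold, and let $\mathcal W$ contain the ball of radius $\|b\|/m$ about $w^*$.*

*(a) In Regimes II and III, `FedSAM` converges to $w_{\Gamma(\rho)}$. As $\rho$ increases from $0$ to $\rho_c$, $\Gamma(\rho)$ increases continuously from $\gamma\le1$ to $\infty$.*

*(b) The models that are Pareto optimal for the mean and standard deviation of $F_i$ across clients are exactly the $w_\Gamma$ with $\Gamma\in[1,\infty]$. Each is therefore the limit of `FedSAM` at some radius.*

*(c) For $K\ge2$, `FedAvg` converges to $w_\gamma$ with $\gamma<1$. Its mean and standard deviation are both strictly larger than those of $w_1$.*

The proofs of Theorems 3.2–3.4 are in Appendix C.

## 4 The Number of Local Steps

Regime III requires $K$ to be odd. After the first step, a client's mean residual alternates in sign along a two-cycle. An odd number of steps ends on the side opposite to the initial residual and pushes the server toward zero. An even number ends on the same side and pushes small residuals outward.

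**Theorem 4.1.** *Let Assumptions 1–3 hold for a linear model with an invariant $w^*$ and $\mathbb E_i\Sigma_i\succeq mI$. Set $\tau=0$.*

*(a) Let $K$ be odd and $\alpha_i\in[\alpha_0,2]$, where $0<\alpha_0\le1$. Suppose that*

$$\frac{\alpha_0}{4K}\mathbb E_i\big[\theta_i|\langle\mu_i,u\rangle|\big]\ge\langle b,u\rangle\quad\text{for all }u.$$

*Then `FedSAM` converges to $w^*$, with $C$ depending also on $\alpha_0$.*

*(b) Let $K$ be even and $\alpha_i\in[1,2]$. Suppose (6) holds with $\kappa_i$ given by the formula of Regime III. Let $0<\varrho\le\sigma/(4A^2)$ be such that $\mathcal W$ contains the ball of radius $\varrho$ about $w^*$. If $\|w^0-w^*\|\ge\varrho$, then*

$$\mathbb P\big(\|w^R-w^*\|\le\varrho/2\big)\le ChR\varepsilon/\varrho^2.$$

The proof is in Appendix D.

**Remark.** In Example 2.1, take $w^0=0$, $\eta_l=1/d$, $\rho=16/\sqrt d$ and $R=\lceil h^{-1}\log(1/\varepsilon)\rceil$. With $K=3$ the mean squared error is $\mathcal O(\varepsilon)$. With $K=4$ the error exceeds a positive constant with probability $1-\mathcal O(\varepsilon\log(1/\varepsilon))$. For small local steps, Regime II applies to both parities.

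## 5 Conclusion

Under high-dimensional feature shifts, `FedSAM` imposes an exact penalty on each client's mean residual. This reduces deviation across clients and, above a sharp threshold, removes hidden confounding. The information it uses is absent from the pooled loss and from any measure of that loss's flatness.

The results concern the squared loss and one dominant direction per client. For nonlinear models, recovery is proved only locally. We do not claim that this mechanism accounts for all the gains measured on deep classifiers. Cross-entropy losses and several unequal sharp directions remain open.

## A Preliminary Lemmas

Fix the global model $w\in\mathcal W$ and a deterministic unit vector $v$. Draw one client and its batches. We drop the client index and write $c,\mu,\Sigma,\nabla V$ for the values at $w$.

For a random scalar or vector $X$, write $X=\mathcal O(t)$ if $(\mathbb E\|X\|^p)^{1/p}\le C_pt$ for every $p\ge1$. The expectation includes the choice of client, and $C_p$ depends only on $p,A,K,\bar\theta$. By Hölder's inequality, $\mathcal O(t)\mathcal O(t')=\mathcal O(tt')$ without any independence.

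We use the Marcinkiewicz–Zygmund inequality in a Hilbert space (see Ledoux and Talagrand, 1991). For i.i.d. centered $X_1,\dots,X_B$ and $p\ge2$,

$$\mathbb E\Big\|\frac1B\sum_jX_j\Big\|^p\le C_pB^{-p/2}\,\mathbb E\|X_1\|^p.\tag{7}$$

We apply it conditionally on the client and then average over clients.

**Lemma A.1** (Batch gradient). *Let $u=\mathcal O(\Lambda^{-1/2})$ be a random vector, which may depend on the batch $\xi$. Then*

$$\nabla F_i(w+u;\xi)=(c+\langle\mu,u\rangle)\mu+p,\qquad p=\mathcal O(\omega\sqrt\Lambda),\qquad \langle v,p-\nabla V\rangle=\mathcal O(\omega).$$

*Proof.* For example $j$, put $\tilde e_j=e_j(w)-c$ and $z_j=\nabla e_j(w)-\mu$. Given the client, both are centered, and $\tilde e_jz_j$ has mean $\nabla V$.

By Assumption 2 and Jensen's inequality, $c$, $\tilde e_j$, $\langle v,\mu\rangle$ and $\langle v,z_j\rangle$ are $\mathcal O(1)$, while $\mu$ and $z_j$ are $\mathcal O(\sqrt\Lambda)$. Cauchy–Schwarz and $\Sigma\preceq AI$ give $\nabla V=\mathcal O(1)$.

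Let $t=c+\langle\mu,u\rangle=\mathcal O(1)$. Assumption 1 gives

$$e_j(w+u)=t+\tilde e_j+\langle z_j,u\rangle+\mathcal O(\Lambda^{-1}),\qquad \nabla e_j(w+u)=\mu+z_j+\mathcal O(\Lambda^{-1/2}).$$

Multiply these and average over the batch. With bars denoting batch averages and $\hat\Sigma=\overline{zz^\top}$,

$$p=\big(\bar{\tilde e}+\langle\bar z,u\rangle\big)\mu+t\bar z+\overline{\tilde ez}+\hat\Sigma u+\mathcal O(\Lambda^{-1/2}).$$

Inequality (7) gives the following bounds:

- $\bar{\tilde e}$, $\langle v,\bar z\rangle$ and $\langle v,\overline{\tilde ez}-\nabla V\rangle$ are $\mathcal O(B^{-1/2})$.
- $\bar z$, $\overline{\tilde ez}-\nabla V$ and $(\hat\Sigma-\Sigma)v$ are $\mathcal O(\sqrt{\Lambda/B})$.
- $\|\hat\Sigma-\Sigma\|_F=\mathcal O(\Lambda/\sqrt B)$.

So the coefficient of $\mu$ in $p$ is $\mathcal O(\omega)$, and every term of $p$ is $\mathcal O(\omega\sqrt\Lambda)$. For the last claim, take the inner product with $v$ and use $|\langle v,\hat\Sigma u\rangle|\le\|\hat\Sigma v\|\|u\|=\mathcal O(\omega)$. $\square$

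Let $G=(w-w_{i,K})/(\eta_lK)$ be the client's normalized update.

**Lemma A.2** (Scalar reduction). *There are $t_k=\mathcal O(1)$, $s_k\in[-1,1]$ and $0\le\zeta=\mathcal O(\omega)$ such that $t_0=c$ and, for $k<K$,*

$$|t_{k+1}-qt_k+\alpha\theta s_k|\le\zeta,\qquad t_ks_k\ge|t_k|-\zeta.\tag{8}$$

*Moreover $G=\mathcal O(\sqrt\Lambda)$ and*

$$\langle v,G\rangle=\langle v,\nabla V+\psi\mu\rangle+\mathcal O(\omega),\qquad \psi:=\frac1K\sum_{k<K}(t_k+\theta s_k).\tag{9}$$

*Proof.* Let $u_k=w_{i,k}-w$. We have $\eta_l\le2/\Lambda$ and $\rho\le\bar\theta/\sqrt\Lambda$. Induction with Lemma A.1 shows that all gradients in (1) are $\mathcal O(\sqrt\Lambda)$ and that $u_k=\mathcal O(\Lambda^{-1/2})$.

Let $n=\mu_i(w^0)/\sqrt\lambda$, a unit vector. By Assumption 1, $\|\mu-\sqrt\lambda\,n\|\le A^2$. Define

$$t_k=c+\langle\mu,u_k\rangle,\qquad s_k=\langle n,g_k\rangle/\|g_k\|.$$

Lemma A.1 gives $g_k/\sqrt\lambda=t_kn+f_k$ with $f_k=\mathcal O(\omega)$. Hence

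$$t_ks_k\ge\|t_kn+f_k\|-\|f_k\|\ge|t_k|-2\|f_k\|,$$

which also holds when $g_k=0$.

The perturbation in (1) has inner product $\theta s_k+\mathcal O(\omega)$ with $\mu$. The descent gradient is therefore $(t_k+\theta s_k)\mu+p_k$, where $p_k$ satisfies both bounds of Lemma A.1. Averaging over $k$ gives (9).

Finally, $\eta_l\|\mu\|^2=\alpha+\mathcal O(\omega)$ and $\eta_l\langle\mu,p_k\rangle=\mathcal O(\omega)$. Thus $t_{k+1}=t_k-\alpha(t_k+\theta s_k)+\mathcal O(\omega)$. Let $\zeta$ be the sum of the absolute values of these $K$ errors and of the terms $2\|f_k\|$. $\square$

Since $|q|\le1$, unrolling and summing (8) give, for $k\le K$,

$$\Big|t_k-q^kc+\alpha\theta\sum_{j<k}q^{k-1-j}s_j\Big|\le K\zeta,\qquad |\alpha K\psi-(c-t_K)|\le K\zeta.\tag{10}$$

**Lemma A.3** (Effective penalty). *In each regime there is $\bar s\in[-1,1]$ with*

$$\psi=\gamma c+\kappa\bar s+\mathcal O(\omega+\tau),\qquad \kappa(|c|-c\bar s)=\mathcal O(\omega+\tau).$$

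*If $K$ is even and all $\alpha_i\ge1$, the same holds with the coefficients of Regime III, except that $\kappa\bar s$ is replaced by $-\kappa\bar s$ in the first identity.*

*Proof.* In Regime I, set $\theta=0$ in the first inequality of (10) and average over $k$.

In Regime II, (8) gives $t_k-c=\mathcal O(\omega+\tau)$ for $k<K$. Also $cs_k\ge|c|-2|t_k-c|-\zeta$. Take $\bar s=\frac1K\sum_ks_k$.

Now let $\alpha\ge1$, so that $q\le0$. By (10),

$$\psi=\gamma c+(-1)^{K-1}\kappa\bar s+\mathcal O(\omega),\qquad \bar s=\frac{\sum_k|q|^{K-1-k}(-1)^ks_k}{\sum_k|q|^k}.$$

Since $\kappa\le\theta$, it suffices to prove

$$\theta(|c|-c\bar s)\le16\zeta(|c|+\theta).\tag{11}$$

By symmetry assume $c\ge0$. Put $m_0=\min\{c,\theta/4\}$, so that $\theta c\le4m_0(c+\theta)$. If $m_0\le2\zeta$, then (11) follows from $1-\bar s\le2$.

Otherwise, we show by induction that $(-1)^kt_k\ge m_0$. This holds for $k=0$. If it holds for $k$, then (8) gives $(-1)^ks_k\ge1-\zeta/m_0\ge\frac12$, and so

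$$(-1)^{k+1}t_{k+1}\ge|q|m_0+\alpha\theta/2-\zeta\ge3\theta/8\ge m_0.$$

Consequently $\bar s\ge1-\zeta/m_0$, which implies (11). $\square$

## B Convergence Analysis for `FedSAM`

Write $\bar G(w)=\mathbb EG$.

**Lemma B.1** (Approximate subgradient). *There is $\ell=CL$ such that $J+\frac\ell2\|\cdot\|^2$ is convex on $\mathcal W$ and, for all $w,w'\in\mathcal W$,*

$$\langle\bar G(w),w-w'\rangle\ge J(w)-J(w')-\tfrac\ell2\|w-w'\|^2-C(\omega+\tau).$$

*Proof.* Let $u=w-w'$ and $c'=c_i(w')$. Assumption 1 gives

$$|\langle\mu,u\rangle-(c-c')|\le\tfrac L2\|u\|^2.\tag{12}$$

The centered residual has a $2L$-Lipschitz gradient. Convexity of the square therefore gives

$$\langle\nabla V,u\rangle\ge V_i(w)-V_i(w')-L\|u\|^2\,\mathbb E_{\mathcal D_i}|e(w)-c|.\tag{13}$$

By Lemma A.3, together with $\gamma,\kappa\ge0$ and $|\bar s|\le1$,

$$\psi(c-c')\ge\tfrac\gamma2(c^2-c'^2)+\kappa(|c|-|c'|)-\mathcal O(\omega+\tau).$$

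Insert these three bounds into (9) with $v=u/\|u\|$. Taking expectations and using $\mathbb E|\psi|\le C$ and $\|u\|\le A$ proves the inequality.

The same computation with $\gamma c+\kappa\,\mathrm{sign}(c)$ in place of $\psi$ has no error term. It gives a supporting hyperplane of $J+\frac\ell2\|\cdot\|^2$ at every $w\in\mathcal W$, which proves convexity. $\square$

**Proof of Theorem 3.1.** Update (2) reads $w^{r+1}=\Pi_{\mathcal W}(w^r-hG^r)$, where $G^r$ averages $S$ conditionally independent copies of $G$. By (9), $\|\bar G\|\le C$. Since $h\le2K/\Lambda$,

$$h\,\mathbb E_r\|G^r\|^2\le Ch(1+\Lambda/S)\le C\varepsilon,\tag{14}$$

where $\mathbb E_r$ conditions on $w^r$. Projection is non-expansive, so for any $w'\in\mathcal W$ determined by $w^r$,

$$\mathbb E_r\|w^{r+1}-w'\|^2\le\|w^r-w'\|^2-2h\langle\bar G(w^r),w^r-w'\rangle+Ch\varepsilon.\tag{15}$$

(a) Let $\beta=\frac\ell2+1$ and $\Phi(w)=\min_{v\in\mathcal W}\{J(v)+\beta\|v-w\|^2\}$. Then $0\le\Phi\le C$ on $\mathcal W$. The definition of $\hat w^r$ gives $J(w^r)-J(\hat w^r)\ge\beta\|w^r-\hat w^r\|^2$. Lemma B.1 and (15), with $w'=\hat w^r$, yield

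$$\mathbb E_r\Phi(w^{r+1})\le J(\hat w^r)+\beta\,\mathbb E_r\|w^{r+1}-\hat w^r\|^2\le\Phi(w^r)-2\beta h\|w^r-\hat w^r\|^2+Ch\varepsilon.$$

Sum over $r$, and use the optimality condition $2\beta(w^r-\hat w^r)\in\partial J_{\mathcal W}(\hat w^r)$.

(b) Lemma B.1 and (15), with $w'=\hat w$, give

$$\mathbb E_r\|w^{r+1}-\hat w\|^2\le(1-hm)\|w^r-\hat w\|^2+Ch\varepsilon.$$

Iterating proves (5). For a linear model we have $L=\ell=0$, and $J$ is $m$-strongly convex when $\mathbb E_i\Sigma_i\succeq mI$. $\square$

## C Causal Recovery and Deviation

**Proof of Theorem 3.2.** Since $c_i(w^*)=0$, we have $\mathbb E_i\nabla V_i(w^*)=-b$.

(a) Let $H=\mathbb E_i[\Sigma_i+\gamma_i\mu_i\mu_i^\top]$. Then $mI\preceq H\preceq\mathbb E[xx^\top]\preceq4A^2I$, and

$$J(w^*+u)-J(w^*)=\tfrac12u^\top Hu-\langle b,u\rangle+P(u).\tag{16}$$

By Theorem 3.1, `FedSAM` converges to the minimizer $\hat w=w^*+\hat u$. At $\hat u$ the left side of (16) is nonpositive, so $\frac m2\|\hat u\|^2\le D\|\hat u\|$. This is the upper bound.

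If $\|\hat u\|<\varrho_0$, then $\hat w$ is interior, and all directional derivatives of $J$ there are nonnegative. As $P$ is a seminorm, this implies $\langle H\hat u-b,v\rangle+P(v)\ge0$ for every $v$. Hence $D\le\|H\hat u\|\le4A^2\|\hat u\|$.

(b) Apply (12) and (13) at $w^*$, discard the nonnegative term $\frac{\gamma_i}2c_i^2$, and use (6). With the constant in $\ell=CL$ chosen large enough,

$$J(w^*+u)-J(w^*)\ge\sigma\|u\|-\tfrac\ell2\|u\|^2.$$

On $\mathcal W$ we have $\frac\sigma2\|u\|\ge\ell\|u\|^2$ and $\frac\sigma2\|u\|\ge\frac\sigma{2A}\|u\|^2$. So Theorem 3.1(b) applies. $\square$

**Proof of Theorem 3.3.** (a) Exchanging $\mu$ and $z$ preserves their joint law, fixes $x$ and changes the sign of $y$. The two instances therefore have the same pooled distribution. The output $\hat w$ has the same law on both, and $\frac12(\|\hat w-v\|^2+\|\hat w+v\|^2)\ge1$.

(b) Formula (16) also holds in Regime I, with $H=(1+\gamma)I$, $P=0$ and $b=-2w^*$. Its minimizer lies in $\mathcal W$ and has $\|\hat u\|=2/(1+\gamma)\ge1$.

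(c) For a unit vector $u$, the variable $X=\langle\mu,u\rangle$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt3$. Thus (6) holds with $\sigma=4/\sqrt3-2>0$. Apply Theorem 3.2(a) with $m=1$. $\square$

**Proof of Theorem 3.4.** We have $F_i(w^*+u)=Q(u)+\frac12\langle\mu_i,u\rangle^2$, where

$$Q(u)=\tfrac12u^\top\Sigma u-\langle b,u\rangle+\tfrac12\mathbb E\nu^2.$$

The variable $\langle\mu_i,u\rangle$ has the law of $\|u\|U$, where $U$ is one coordinate of $\mu_i$ and $\mathbb EU^2=1$. Write $u_\Gamma=w_\Gamma-w^*$. Every $w_\Gamma$ lies in $\mathcal W$.

(a) Here $J=Q(u)+\frac\gamma2\|u\|^2+\kappa\,\mathbb E|U|\,\|u\|$. Its minimizer is $u=0$ exactly when $\kappa\mathbb E|U|\ge\|b\|$. Otherwise the first-order condition says that $u=u_\Gamma$, where

$$(\Gamma-\gamma)\|u_\Gamma\|=\kappa\,\mathbb E|U|.$$

For each eigenvalue $s$ of $\Sigma$, the ratio $(\Gamma-\gamma)/(s+\Gamma)$ increases strictly from 0 to 1 on $[\gamma,\infty)$. So the left side increases continuously from $0$ to $\|b\|$. Since $\kappa$ is proportional to $\rho$, the claim follows from Theorem 3.1.

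(b) The mean loss is $Q(u)+\frac12\|u\|^2$, and the standard deviation is a positive constant times $\|u\|^2$. The Pareto optimal points are thus the minimizers of the mean subject to $\|u\|\le t$, for $t\ge0$. By Lagrange duality these are the $u_\Gamma$ with $\Gamma\in[1,\infty]$.

(c) For $K\ge2$ we have $\gamma=\frac1K\sum_kq^k<1$, and the minimizer of $J$ is $w_\gamma$. The norm $\|u_\Gamma\|$ is strictly decreasing in $\Gamma$, and $u_1$ is the unique minimizer of the mean. $\square$

## D Analysis of the Number of Local Steps

**Lemma D.1.** *If $K$ is odd and $\alpha\in[\alpha_0,2]$, then $c\psi\ge\frac{\alpha_0\theta}{4K}|c|-\mathcal O(\omega)$, with constants depending also on $\alpha_0$.*

*Proof.* For clients with $\alpha\ge1$, this follows from the proof of Lemma A.3, because $\kappa\ge\theta/K$.

Let $\alpha<1$ and, by symmetry, $c\ge0$. Put $a=\alpha\theta$ and $m_0=\min\{c,\alpha a/4\}$.

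Suppose first that $\zeta\ge\alpha m_0/8$. Then $\theta c\le32\zeta(c+\theta)/\alpha^3$. The first inequality of (10), with $q\ge0$, gives $\psi\ge-C(\theta+\zeta)$. These two bounds imply the claim.

Now suppose that $\zeta<\alpha m_0/8$, so that $\zeta\le\alpha a/32$. By the second inequality of (10), it suffices to show $t_K\le c-\alpha a/4$.

*Case 1: $c\le a(1+\alpha/2)$.* Suppose $m_0\le(-1)^kt_k\le a(1+\alpha/2)$, as is true for $k=0$. Then $(-1)^ks_k\ge1-\alpha/8$ and $q|t_k|\le a(1-\alpha/2)$. By (8),

$$\frac{\alpha a}4\le\frac{3\alpha a}8-\zeta\le(-1)^{k+1}t_{k+1}\le a+\zeta\le a\Big(1+\frac\alpha2\Big).$$

The hypothesis therefore persists. Since $K$ is odd, $t_K\le-\alpha a/4$.

*Case 2: $c>a(1+\alpha/2)$.* Suppose $t_k\le c$, as is true for $k=0$. If $t_k>2\zeta$, then $s_k\ge\frac12$ and $t_{k+1}\le c-a/2+\zeta$. If $t_k\le2\zeta$, then $t_{k+1}\le a+3\zeta$. In both cases $t_{k+1}\le c-\alpha a/4$, and induction finishes the proof. $\square$

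**Proof of Theorem 4.1.** Let $u=w-w^*$, so that $c_i(w)=\langle\mu_i,u\rangle$. By (9),

$$\big|\langle\bar G(w),u\rangle-u^\top(\mathbb E_i\Sigma_i)u+\langle b,u\rangle-\mathbb E[c\psi]\big|\le C\omega.\tag{17}$$

(a) Lemma D.1 and the hypothesis give $\langle\bar G(w),u\rangle\ge m\|u\|^2-C\omega$. Insert this into (15) with $w'=w^*$ and iterate.

(b) The even case of Lemma A.3 gives $\mathbb E[c\psi]\le\mathbb E_i[\gamma_ic_i^2]-P(u)+C\omega$. Condition (6), applied to $-u$, gives $P(u)+\langle b,u\rangle\ge\sigma\|u\|$. Hence (17) yields

$$\langle\bar G(w),u\rangle\le4A^2\|u\|^2-\sigma\|u\|+C\omega\le C\omega\qquad\text{for }\|u\|\le\varrho.$$

Let $Y(w)=(\varrho^2-\|w-w^*\|^2)_+^2$. Its gradient is $-4(\varrho^2-\|u\|^2)_+u$, which is $8\varrho^2$-Lipschitz. Projection does not increase $Y$, because $Y$ vanishes on the boundary of $\mathcal W$. Using (14),

$$\mathbb E_rY(w^{r+1})\le Y(w^r)+Ch\varrho^2\omega+4\varrho^2h^2\,\mathbb E_r\|G^r\|^2\le Y(w^r)+C\varrho^2h\varepsilon.$$

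Since $Y(w^0)=0$, we obtain $\mathbb EY(w^R)\le C\varrho^2hR\varepsilon$. Finally, $Y\ge\frac9{16}\varrho^4$ when $\|u\|\le\varrho/2$, and Markov's inequality completes the proof. $\square$
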